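# Log-Quadratic Path Following with a Moving Base Point: An Exponential Lower Bound and a Cube-Root Algorithm.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteration bounds for following the log-quadratic central paths of a linear monotone complementarity problem contain a power of $\nu d_0^2$. Here $\nu$ is the coefficient of the quadratic term and $d_0$ is the distance from the initial base point to the solution set. We ask whether long steps and better motion of the base point can remove this term.

We consider methods with fixed $\nu$ and a nondecreasing path parameter, whose steps stay in a wide neighborhood of the paths. Suppose that the base point starts at the origin, with the first iterate nearby, and moves by averaging relaxed proximal or extragradient steps. Then $2^{\Omega(n)}$ steps are needed on a linear program with $n$ primal and dual variables and $O(n^2)$ bits. Up to logarithmic factors, the lower bound is $(\nu d_0^2)^{1/3}$, and it is $(\nu d_0^2)^{1/2}$ if the base point does not move. From another starting point, the cube-root bound also holds for linear updates with bounded coefficients and bounded base points. We give an algorithm of this last kind that, up to a logarithmic factor, needs $O(\sqrt n+(\nu d_0^2)^{1/3})$ Newton steps on every solvable problem. The corresponding term in the previous bound was $\nu d_0^2/\sqrt n$.

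## 1 Introduction.

The Linear Monotone Complementarity Problem (LMCP) contains linear and convex quadratic programming. It can be solved in polynomial time by following the central path of the logarithmic barrier. Adding a term $\frac\nu2\|x-\bar x\|^2$ to this barrier gives the log-quadratic barriers, which go back to Auslender, Teboulle, and Ben-Tiba [3]. Their central paths exist for every instance, and their Newton systems are regularized. Sicre and Svaiter [17] developed path-following methods for them, and related proximal terms appear in [6, 9, 15, 16].

The quadratic term has a cost. Let $d_0$ be the distance from the initial base point $\bar x$ to the solution set. When $\bar x$ is fixed, the short-step estimate in [17] is $\sqrt n+\nu^{1/2}d_0$ times a logarithm. Moving $\bar x$ by relaxed hybrid proximal extragradient steps [18] gives

$$O\left(\sqrt n\,\log(1/\epsilon)+\nu d_0^2/\sqrt n\right),$$

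where we suppress the data inside the logarithm. Neither bound is polynomial in the length of the input. The $O(n^4\log(1/\epsilon))$ bound for the related method of [16] assumes a bound on the size of a solution. In [7], homogenization confines the path to a sphere of fixed radius.

One may suspect that the dependence on $d_0$ is caused by short steps or by a conservative update of $\bar x$. We therefore ask what the quadratic term costs when the step lengths and the motion of the base point are both chosen as well as possible. Section 2 defines the class of methods for which we answer this question. In that class $\nu$ is fixed, the path parameter never decreases, every step stays in a wide neighborhood, and the base point moves by bounded combinations of proximal and extragradient steps.

*Lower bound.* Under the conditions on the starting point and base points stated in Theorem 4.1, no method of this class is polynomial, even for linear programming. Up to logarithmic factors, it needs $(\nu d_0^2)^{1/3}$ steps on instances with only $O(\log(\nu d_0^2))$ variables. With a fixed base point it needs $(\nu d_0^2)^{1/2}$ steps.

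*Upper bound.* For each $N\ge2\sqrt n$, a method of the class solves every solvable LMCP in

$$O\left(N\log(1/\epsilon)+\nu d_0^2/N^2\right)$$

Newton steps (Theorem 5.2). The choice $N=2\sqrt n$ divides the last term of [17] by $\sqrt n$. The choice $N=\max\{2\sqrt n,(\nu d_0^2)^{1/3}\}$ attains the exponent of the lower bound.

The closest lower bounds are of two kinds. Allamigeon, Benchimol, Gaubert, and Joswig [1], and Allamigeon, Gaubert, and Vandame [2], force exponentially many segments in wide neighborhoods of central paths. We follow their way of counting steps, but their instances need exponentially many bits. Gärtner, Jaggi, and Maria [10] and Mairal and Yu [14] force exponentially many pieces on exact regularization paths. Our bound permits both approximation and a moving base point. The repeated folding in our linear program is a known device, used for instance in [4, 19].

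Our algorithm uses Halpern's anchoring [11], and its potential function is adapted from analyses of that iteration [8, 13, 20]. Anchoring has recently given optimal higher-order oracle complexities for monotone problems [12, 21]. Those results count derivative evaluations and constrained subproblems, whereas we count linear systems. The exponent that we find also occurs in convex minimization with a ball oracle [5], if the radius is taken to be $\nu^{-1/2}$.

Section 2 introduces the class of methods. Section 3 constructs the linear program, and Section 4 derives the lower bounds. Section 5 presents and analyzes the algorithm.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. The diagonal matrices of vectors $x,y,d^x$ are $X,Y,D^x$. For real $a$ we write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Logarithms are natural, and $\log^+a=(\log a)_+$.

## 2 Log-Quadratic Trajectories.

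In this section we recall the log-quadratic central paths and describe the methods under study.

Given $b\in\mathbb R^n$ and a positive semi-definite, possibly nonsymmetric, matrix $M\in\mathbb R^{n\times n}$, the LMCP asks for $x$ with

$$x\ge0,\qquad Mx+b\ge0,\qquad\langle x,Mx+b\rangle=0.\tag{1}$$

Its solution set $S^*$ is assumed to be non-empty. For a pair $(x,y)\ge0$ and parameters $\lambda,\nu>0$, put

$$w=Mx+b-y,\qquad v=\frac\lambda\nu\,w .$$

The pair is an *$\epsilon$-solution* if $\|w\|\le\epsilon$ and $\langle x,y\rangle\le\epsilon$. The log-quadratic central path with base point $\bar x$ consists of the positive pairs at which the residuals

$$R_1=\lambda w+\nu(x-\bar x),\qquad R_2=\lambda Xy-e$$

vanish. A relaxed extragradient step replaces $\bar x$ by $\bar x-\theta v$.

For $\Gamma\ge1$ we use the wide neighborhood

$$\mathcal W_\Gamma(\lambda,\bar x)=\left\{(x,y)\ge0\ \middle|\ \|R_1\|^2\le\Gamma\nu,\ \ \lambda\langle x,y\rangle\le\Gamma\right\}.$$

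It imposes no lower bound on the products $x_iy_i$. The neighborhoods of [17], defined by $\nu^{-1/2}\|R_1\|+\|R_2\|\le\beta\le1$, are contained in $\mathcal W_{2n}$.

**Definition 2.1.** A sequence $(x^k,y^k,\lambda_k,\bar x^k)$ is a *$\Gamma$-trajectory* with coefficient $\nu$ if, for every $k$,

i) $0<\lambda_k\le\lambda_{k+1}$ and $(x^k,y^k)\in\mathcal W_\Gamma(\lambda_k,\bar x^k)$;

ii) for each $x\in[x^k,x^{k+1}]$ there are $y$, $\lambda\ge\lambda_k$, and $\bar x\in[\bar x^k,\bar x^{k+1}]$ such that $(x,y)\in\mathcal W_\Gamma(\lambda,\bar x)$.

The directions and lengths of the steps are otherwise arbitrary. The base point needs some restriction, since it could otherwise be placed at a solution. Let $v^j$ be the vector $v$ of the $j$-th element of the sequence.

**Definition 2.2.** A trajectory is *$A$-linear*, for $A\ge0$, if

$$\bar x^k=\bar x^0+\sum_{j<k}\left(c_{kj}v^j+c'_{kj}(x^j-\bar x^j)\right),\qquad|c_{kj}|+|c'_{kj}|\le A.$$

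It is *$A$-averaging*, for $0\le A\le2$, if each $\bar x^k$ with $k\ge1$ belongs to the convex hull of the points

$$\bar x^j,\qquad\bar x^j-Av^j,\qquad\bar x^j+A(x^j-\bar x^j),\qquad j<k.$$

The value $A=0$ means that the base point is fixed. Averaging covers proximal point updates, relaxed and over-relaxed extragradient updates, and anchoring to $\bar x^0$. Algorithms LQ1 and IHPE1 of [17] generate $2n$-trajectories, by inequality (17) there. These are $0$-averaging and $1$-averaging, respectively.

The following consequences of monotonicity are used in both halves of the paper.

**Lemma 2.3.** *Let $x^*\in S^*$ and $(x,y)\ge0$. Then*

$$\langle w,x-x^*\rangle\ge-\langle x,y\rangle.\tag{2}$$

*If also $(x,y)\in\mathcal W_\Gamma(\lambda,\bar x)$, then, with $r=\|\bar x-x^*\|$ and $\gamma=\sqrt{\Gamma/\nu}$,*

$$\|v\|\le r+2\gamma,\qquad\|\bar x-2v-x^*\|\le r+4\gamma,\qquad\|2x-\bar x-x^*\|\le r+6\gamma.\tag{3}$$

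*Proof.* Put $y^*=Mx^*+b$. Positive semi-definiteness gives $\langle w+y-y^*,x-x^*\rangle\ge0$. Since $\langle y-y^*,x-x^*\rangle\le\langle x,y\rangle$, we obtain (2).

In the neighborhood, (2) gives $\langle v,x-x^*\rangle\ge-\gamma^2$. Substituting $x=\bar x-v+R_1/\nu$, where $\|R_1/\nu\|\le\gamma$, yields

$$\|v\|^2\le\langle v,\bar x-x^*\rangle+\gamma\|v\|+\gamma^2 .$$

This implies the first bound in (3). It also implies

$$\|\bar x-2v-x^*\|^2\le r^2+4\gamma\|v\|+4\gamma^2\le(r+4\gamma)^2.$$

The last bound follows from $2x-\bar x=\bar x-2v+2R_1/\nu$. ∎

## 3 A Linear Program with Winding Log-Quadratic Paths.

In this section we construct an instance that presents a method with two alternatives. While $\lambda$ is small, the first coordinate stays close to that of the base point. Once $\lambda$ is large, any change in the first coordinate makes another coordinate oscillate.

Let $\nu=1$. Fix an integer $m\ge5$, put $K=2^{m-4}$, and take $\Gamma\ge1$ and $0\le A\le K$. Define

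$$\tau=\left\lceil16\sqrt{\Gamma(1+AK)}\right\rceil,\qquad\omega_j=2^{m-j}.$$

Choose any integer $B\ge32K\tau$ and put $\sigma=mB\tau$. Consider the linear program

$$\min\ \sum_{j=1}^m\omega_jt_j\quad\text{s.t.}\quad t_j\ge\pm z_j\ \ (1\le j\le m),\qquad t_0,\dots,t_m\ge0,\tag{4}$$

where $z_j=t_{j-1}-\omega_j\tau$. We write $s$ for $t_0$. Let $p_j^\pm$ be the multipliers of the constraints $t_j\mp z_j\ge0$, and set $p^\pm_{m+1}=0$.

We divide the variables $t=(t_1,\dots,t_m)$ by $\sigma$ and multiply these constraints by $\sigma$. The optimality conditions then form an LMCP with $n=3m+1$, in the variables

$$x=\left(s,\ t/\sigma,\ p^+/\sigma,\ p^-/\sigma\right),\qquad y=\left(y_1,\ \sigma q,\ \sigma r^+,\ \sigma r^-\right).$$

The four blocks of $F(x)=Mx+b$ are

$$p_1^+-p_1^-,\qquad\sigma\left(\omega_j-p_j^+-p_j^-+p_{j+1}^+-p_{j+1}^-\right),\qquad\sigma(t_j-z_j),\qquad\sigma(t_j+z_j).\tag{5}$$

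The matrix $M$ is skew-symmetric and all data are integers. Problem (4) is feasible and bounded below, so $S^*\ne\emptyset$.

Define $\psi_0(s)=s$ and $\psi_j(s)=|\psi_{j-1}(s)-\omega_j\tau|$. Let $i$ be an integer with $0\le i\le16K$. By induction, $\psi_j(i\tau)/\tau$ is an integer in $[0,\omega_j]$, and for $j<m$ it has the parity of $i$. Consequently,

$$\psi_m(i\tau)=\tau\ \text{ for even }i,\qquad\psi_m(i\tau)=0\ \text{ for odd }i.\tag{6}$$

The first lemma describes the approximate solutions of this LMCP.

**Lemma 3.1.** *Let $(x,y)\ge0$ and $\varepsilon=\|w\|/\sigma$.*

i) *$|F_1(x)|\le16K+m\varepsilon$.*

ii) *If $m\varepsilon\le1/2$, then $|t_m-\psi_m(s)|\le\frac12+2\langle x,y\rangle$.*

iii) *If $(x,y)$ is a $\frac14$-solution, then $s>(8K-1)\tau$.*

iv) *Every $x^*\in S^*$ has first coordinate $8K\tau$ and satisfies $\|x^*\|\le8K\tau+1$.*

*Proof.* Put $\pi_j=p_j^++p_j^-+q_j$ and $\pi_{m+1}=0$. The second block of (5) gives $|\pi_j-\omega_j|\le\pi_{j+1}+\varepsilon$. Downward induction on $j$ gives

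$$1-m\varepsilon\le\pi_j\le2\omega_j-1+(m+1-j)\varepsilon.\tag{7}$$

Since $|F_1(x)|\le\pi_1$ and $2\omega_1=16K$, this proves i).

To prove ii), let $g_j=t_jq_j+p_j^+r_j^++p_j^-r_j^-$, so that $\sum_jg_j\le\langle x,y\rangle$. The last two blocks of (5) give

$$|r_j^\pm-(t_j\mp z_j)|\le\varepsilon.$$

As $r_j^\pm\ge0$, we have $t_j-|z_j|\ge-\varepsilon$. Each of $t_j,r_j^+,r_j^-$ is at least $t_j-|z_j|-\varepsilon$, so

$$g_j\ge\pi_j(t_j-|z_j|-\varepsilon).$$

By (7), $\pi_j\ge1/2$. Hence $\big|t_j-|z_j|\big|\le\varepsilon+2g_j$, and

$$|t_j-\psi_j(s)|\le|t_{j-1}-\psi_{j-1}(s)|+\varepsilon+2g_j.\tag{8}$$

Summing over $j$ proves ii).

To prove iii), note that a $\frac14$-solution has $m\varepsilon\le1/2$. Suppose that $s\le(8K-1)\tau$, that is, $z_1\le-\tau$. Then $t_1\ge\tau-1$ and $r_1^+\ge2(\tau-1)$, so $(\tau-1)(q_1+2p_1^+)\le g_1\le1/4$. It follows that

$$F_1(x)=q_1+2p_1^+-\pi_1\le\frac1{4(\tau-1)}-\frac12<-\frac14 .$$

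This contradicts $F_1(x)\ge y_1-\|w\|\ge-1/4$.

To prove iv), take an exact solution, for which $\varepsilon=0$ and every $g_j$ vanishes. If $z_1<0$, then $q_1=p_1^+=0$ and $F_1=-\pi_1<0$, which is impossible. If $z_1>0$, then $q_1=p_1^-=0$ and $F_1=\pi_1>0$, which is impossible because $s>0$. Thus $s=8K\tau$. By (7) and (8), each of the other $3m$ coordinates of $x^*$ is at most $8K\tau/\sigma\le1/(3m)$. ∎

We can now state the two alternatives. Define

$$\lambda_*=\frac{8\Gamma}\tau,\qquad\eta=\frac{128\,\Gamma K}\tau+4\sqrt\Gamma .$$

The definition of $\tau$ and the inequality $A\le\sqrt{AK}$ give

$$A\eta\le\tau,\qquad\eta<K\tau.\tag{9}$$

**Lemma 3.2.** *Let $(x,y)\in\mathcal W_\Gamma(\lambda,\bar x)$ with $\|\bar x\|\le B$, and let $\bar s$ be the first coordinate of $\bar x$.*

i) *If $\lambda\ge\lambda_*$ and $s=i\tau$ for an integer $0\le i\le16K$, then $(-1)^i(t_m-\tau/2)>0$.*

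ii) *If $\lambda\le\lambda_*$, then $|s-\bar s_+|\le\eta$ and $|v_1+\bar s_-|\le\eta$.*

*Proof.* By (3) and Lemma 3.1 iv),

$$\|v\|\le B+8K\tau+1+2\sqrt\Gamma\le2B.$$

If $\lambda\ge\lambda_*$, then $\langle x,y\rangle\le\tau/8$ and $\|w\|\le2B/\lambda_*\le\sigma/(2m)$. Lemma 3.1 ii) gives $|t_m-\psi_m(s)|\le1/2+\tau/4<\tau/2$, and i) follows from (6).

If $\lambda\le\lambda_*$, then Lemma 3.1 i) gives

$$\lambda|F_1(x)|\le16K\lambda_*+\frac{m\|v\|}\sigma\le\frac{128\,\Gamma K}\tau+1.$$

The first coordinate of $R_1$ is $\lambda F_1(x)-\lambda y_1+s-\bar s$. Therefore

$$|(s-\lambda y_1)-\bar s|\le\eta-2\sqrt\Gamma.$$

Now $s=(s-\lambda y_1)_++\min\{s,\lambda y_1\}$. The minimum is at most $\sqrt\Gamma$, because $\lambda sy_1\le\Gamma$. Hence $|s-\bar s_+|\le\eta-\sqrt\Gamma$. The other bound follows from $v_1+\bar s_-=(R_1)_1-(s-\bar s_+)$. ∎

## 4 Lower Bounds for Long-Step Methods.

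In this section we combine the two parts of Lemma 3.2 and then discuss the scope of the resulting bound.

**Theorem 4.1.** *Consider the LMCP (5) and a $\Gamma$-trajectory with $\nu=1$ such that*

$$\|\bar x^0\|\le5K\tau,\qquad|\bar x^0_1|\le4K\tau,\qquad x^0_1\le5K\tau.$$

*Suppose that one of the following holds:*

a) *$A\le2$ and the trajectory is $A$-averaging;*

b) *the trajectory is $A$-linear, $\bar x_1^0=4K\tau$, and $\|\bar x^k\|\le B$ for $k<K$.*

*Then no $(x^k,y^k)$ with $k<K=2^{(n-13)/3}$ is a $\frac14$-solution. The distance $d_0$ from $\bar x^0$ to $S^*$ satisfies*

$$4K\tau\le d_0\le14K\tau.$$

*Proof.* The bounds on $d_0$ follow from Lemma 3.1 iv).

We first check that $\|\bar x^k\|\le B$ for $k<K$ in case a) too. Fix $x^*\in S^*$. By (3) and convexity,

$$\|\bar x^k-x^*\|\le\|\bar x^0-x^*\|+6k\sqrt\Gamma.$$

Thus $\|\bar x^k\|\le21K\tau+2+6K\sqrt\Gamma\le B$. Lemma 3.2 therefore applies to all the points considered below.

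Write $\bar s^l=\bar x_1^l$. We claim that, for $j+1<K$,

$$\lambda_j\le\lambda_*\quad\Longrightarrow\quad|\bar s^l|\le5K\tau\ \text{ for all }l\le j+1.\tag{10}$$

Since the parameters do not decrease, Lemma 3.2 ii) applies at the iterates $0,\dots,j$.

In case a), the first coordinates of $\bar x^l-Av^l$ and $\bar x^l+A(x^l-\bar x^l)$ are within $A\eta$ of $\bar s^l+A\,\bar s^l_-$. This number has absolute value at most $|\bar s^l|$, because $A\le2$. Induction gives $|\bar s^l|\le4K\tau+lA\eta$, and (10) follows from (9).

In case b), whenever $\bar s^l\ge0$ we have $|v_1^l|\le\eta$ and $|x_1^l-\bar s^l|\le\eta$. Induction and (9) give $|\bar s^l-4K\tau|\le lA\eta\le K\tau$. In particular $\bar s^l$ remains positive, and (10) holds.

Suppose now that $(x^k,y^k)$ is a $\frac14$-solution with $k<K$. By Lemma 3.1 iii), the coordinate $s$ passes from at most $5K\tau$ to more than $(8K-1)\tau$ along the polygonal line through $x^0,\dots,x^k$. For $i=6K,\dots,8K-1$, let $P_i$ be the first point of this line at which $s=i\tau$. These points occur in the order of their indices.

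Let $P_i\in[x^j,x^{j+1}]$, and take $y,\lambda,\bar x$ from Definition 2.1 ii). If $\lambda\le\lambda_*$, then $\lambda_j\le\lambda_*$. In that case (10), Lemma 3.2 ii), and (9) give

$$i\tau\le5K\tau+\eta<6K\tau,$$

which is false. Hence $\lambda>\lambda_*$.

By Lemma 3.2 i), $t_m-\tau/2$ has alternating signs at the $2K$ points $P_i$. So $t_m$ alternately decreases and increases at least $2K-1$ times along the line. It is affine on each segment, and therefore $k\ge2K-1\ge K$, a contradiction. ∎

**Size of the instance.** If $\Gamma$ and $B$ are $2^{O(m)}$, then $M$ and $b$ have $O(n)$ nonzero entries of $O(n)$ bits each. The input has length $O(n^2)$, while $2^{\Omega(n)}$ steps are needed. Case a) includes the start $\bar x^0=0$, $x^0=e$.

**Dependence on the distance.** The theorem gives $d_0^2=\Theta(\Gamma K^2(1+AK))$. The lower bound is therefore

$$K=\Theta\!\left(\Big(\frac{d_0^2}{\Gamma}\Big)^{1/2}\right)\ \text{ if }A=0,\qquad K=\Theta\!\left(\Big(\frac{d_0^2}{A\Gamma}\Big)^{1/3}\right)\ \text{ if }1\le A\le K.\tag{11}$$

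When $\Gamma=O(n)$, the factor $\Gamma$ is only $O(\log d_0)$. Inertial updates whose coefficients at step $k$ are at most $k$ fall under case b), with $A=K$.

**Other coefficients.** The substitution $(x,y)\mapsto(\nu^{1/2}x,\nu^{-1/2}y)$ reduces any fixed $\nu$ to $\nu=1$. Thus (11) holds with $\nu d_0^2$ in place of $d_0^2$, for the data $(\nu M,\nu^{1/2}b)$ and the accuracy $\min\{1,\nu^{1/2}\}/4$. Moreover, for $\nu\ge1$ the neighborhood with parameters $(\lambda,\nu)$ is contained in the one with parameters $(\lambda/\nu,1)$. Theorem 4.1 therefore also covers a variable $\nu\ge1$, provided that $\lambda/\nu$ never decreases.

**The fixed base point.** The first exponent in (11) is sharp. By (3), the iterates of LQ1 satisfy $\nu^{1/2}\|x^k-\bar x\|\le\nu^{1/2}d_0+3\sqrt{2n}$. Inequality (24) of [17] states that

$$\frac{\lambda_{k+1}}{\lambda_k}\ge1+\frac{\beta_1-\beta_2}{\beta_2+\nu^{1/2}\|x^k-\bar x\|+\sqrt n}$$

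for fixed constants $\beta_1>\beta_2>0$. So LQ1 doubles $\lambda$ in $O(\nu^{1/2}d_0+\sqrt n)$ steps.

## 5 An Anchored Interior Proximal Extragradient Algorithm.

In this section we show that the second exponent in (11) is attained. The algorithm uses the Newton matrix of [17]. Its right-hand side asks for a full extragradient step, combined with a weak pull of the base point toward the initial point. Only the products $x_iy_i$ limit the step length. We call it the anchored interior proximal extragradient (AIPE) algorithm.

**AIPE algorithm**

**Initialization:** Take $\nu>0$ and $N\ge2\sqrt n$, and put $\alpha=1/N$. Take $x^0\ge n^{1/4}\nu^{-1/2}e$ and $\lambda_0>0$ with $\lambda_0\|Mx^0+b\|\le\nu^{1/2}$. Set $y^0=\lambda_0^{-1}(X^0)^{-1}e$.

**Iterations:** For $k=0,1,\dots$

1. Set $v^k=\dfrac{\lambda_k}\nu(Mx^k+b-y^k)$ and $c^k=x^k+v^k$. (current base point)

2. Solve (Newton direction)

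$$\begin{bmatrix}\lambda_kM+\nu I&-\lambda_kI\\ \lambda_kY^k&\lambda_kX^k\end{bmatrix}\begin{bmatrix}d^x\\ d^y\end{bmatrix}=\begin{bmatrix}-\nu\left(v^k+\alpha(c^k-x^0)\right)\\ (1-\alpha)e-\lambda_kX^ky^k\end{bmatrix}.\tag{12}$$

3. Put $\kappa_k=\lambda_k\|D^xd^y\|$ and $\theta_k=1/\max\{1,4\kappa_k\}$, and set (damped step)

$$(x^{k+1},y^{k+1})=(x^k,y^k)+\theta_k(d^x,d^y),\qquad\lambda_{k+1}=\frac{\lambda_k}{1-\alpha\theta_k}.$$

In this section $d_0$ is the distance from $x^0$ to $S^*$. The condition on $x^0$ is harmless. Raising the coordinates of an arbitrary point to at least $n^{1/4}\nu^{-1/2}$ increases its distance to $S^*$ by at most $n^{3/4}\nu^{-1/2}$. This changes the term $\nu d_0^2/N^2$ below by at most a factor $2$ and an added $O(\sqrt n)$.

The analysis uses the potential

$$V_k=\nu\left(\|v^k\|^2+2\alpha\langle v^k,x^k-x^0\rangle\right).$$

The next lemma shows that every very short step decreases this potential by a constant.

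**Lemma 5.1.** *The algorithm is well defined. For every $k$,*

$$(x^k,y^k)>0,\qquad\|\lambda_kX^ky^k-e\|\le\tfrac12,\qquad V_{k+1}\le V_k+\frac{5\theta_k-1}2 .$$

*Proof.* The first two relations hold for $k=0$. Assume them at iteration $k$. We omit this index and mark the next iterate by $+$. System (12) is nonsingular because $\lambda M+\nu I+\lambda X^{-1}Y$ is positive definite.

For $0\le t\le\theta$, let $(x(t),y(t))=(x,y)+t(d^x,d^y)$. The second equation of (12) gives

$$\lambda X(t)y(t)-(1-\alpha t)e=(1-t)(\lambda Xy-e)+t^2\lambda D^xd^y .$$

Since $t\kappa\le1/4$ and $\alpha\le1/2$, it follows that

$$\|\lambda X(t)y(t)-(1-\alpha t)e\|\le\frac{1-t}2+\frac t4\le\frac{1-\alpha t}2.\tag{13}$$

The products never vanish, so the pair remains positive. Taking $t=\theta$ proves the first two relations at the next iterate.

Let $f=(1-\alpha)e-\lambda Xy$. Then $\|f\|\le1/2+\alpha\sqrt n\le1$. Because $\lambda x_iy_i\ge1/2$,

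$$f_i^2=\lambda^2(y_id_i^x+x_id_i^y)^2\ge2\lambda^2x_iy_i\left(|d_i^xd_i^y|+d_i^xd_i^y\right)\ge\lambda\left(|d_i^xd_i^y|+d_i^xd_i^y\right).$$

Summing over $i$ gives $\kappa+\lambda\langle d^x,d^y\rangle\le1$. Put $h=\frac\lambda\nu(Md^x-d^y)$. Positive semi-definiteness of $M$ now yields

$$\nu\langle h,d^x\rangle\ge\kappa-1.\tag{14}$$

Put $u=x-x^0$ and $\Delta=(v^+-v)/\theta$. Step 3 gives $(1-\alpha\theta)v^+=v+\theta h$, and hence

$$\Delta=h+\alpha v^+,\qquad(1-\alpha\theta)\Delta=h+\alpha v .$$

The first equation of (12) is $h+d^x=-(1+\alpha)v-\alpha u$. It can therefore be written as

$$v+\alpha u=-(1-\alpha\theta)\Delta-d^x .$$

Using these identities,

$$\begin{aligned}\frac{V^+-V}\nu&=2\theta\langle\Delta,v+\alpha u\rangle+\theta^2\|\Delta\|^2+2\theta\langle\alpha v^+,d^x\rangle\\ &=-\theta(2-2\alpha\theta-\theta)\|\Delta\|^2-2\theta\langle h,d^x\rangle .\end{aligned}$$

The first term in the last line is nonpositive. By (14), $V^+\le V-2\theta\kappa+2\theta$. The definition of $\theta$ gives $4\theta\kappa\ge1-\theta$, which completes the proof. ∎

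We now derive the complexity estimate.

**Theorem 5.2.** *Let $S^*\neq\emptyset$, $\epsilon>0$, and $H=\max\{2n,\sqrt{3\nu N}\}$. The AIPE iterate $(x^k,y^k)$ is an $\epsilon$-solution whenever*

$$k>10N\log^+\frac H{\lambda_0\epsilon}+12N+\frac{8\nu d_0^2}{N^2}.\tag{15}$$

*Proof.* The initialization gives

$$V_0=\nu^{-1}\|\lambda_0(Mx^0+b)-(X^0)^{-1}e\|^2\le(1+n^{1/4})^2\le4\sqrt n .$$

Lemma 5.1 gives $\lambda_k\langle x^k,y^k\rangle\le3n/2$. Applying (2) to the solution nearest $x^0$, we obtain

$$V_k\ge\nu\|v^k\|^2-2\alpha\nu d_0\|v^k\|-3\alpha n\ge\nu\Big(\|v^k\|-\frac{d_0}N\Big)^2-\frac{\nu d_0^2}{N^2}-\frac32\sqrt n .$$

Summing the last inequality of Lemma 5.1 therefore gives

$$k+2\nu\Big(\|v^k\|-\frac{d_0}N\Big)^2\le5\sum_{j<k}\theta_j+11\sqrt n+\frac{2\nu d_0^2}{N^2}.\tag{16}$$

Put $\Lambda_k=\log(\lambda_k/\lambda_0)$. By step 3, $\sum_{j<k}\theta_j\le N\Lambda_k$. Since $11\sqrt n\le6N$, inequality (16) implies

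$$k\le5N\Lambda_k+6N+\frac{2\nu d_0^2}{N^2},\qquad\|w^k\|\le\frac1{\lambda_k}\Big(\frac{2\nu d_0}N+\sqrt{3\nu N(1+\Lambda_k)}\Big).\tag{17}$$

Let $H'=H+2\nu d_0/N$. As $1+\Lambda_k\le\exp(\Lambda_k)$, both $\|w^k\|$ and $\langle x^k,y^k\rangle$ are at most $(H'/\lambda_0)\exp(-\Lambda_k/2)$. If the iterate is not an $\epsilon$-solution, then $\Lambda_k<2\log(H'/(\lambda_0\epsilon))$. Finally,

$$10N\log\frac{H'}H\le\frac{20\nu d_0}{\sqrt{3\nu N}}\le6N+\frac{6\nu d_0^2}{N^2}.$$

Substituting these estimates in the first inequality of (17) shows that (15) fails. ∎

For $N=2\sqrt n$, the last term of (15) is $2\nu d_0^2/n$. The cube root is obtained by increasing $N$, and this does not require knowledge of $d_0$.

**Corollary 5.3.** *Let $T_N=1+\log^+(H/(\lambda_0\epsilon))$. Run AIPE afresh with $N=2\sqrt n,4\sqrt n,8\sqrt n,\dots$, each time for $\lfloor20NT_N\rfloor+1$ iterations. If $S^*\ne\emptyset$, an $\epsilon$-solution is found after $O(\bar NT_{\bar N})$ Newton steps in total, where $\bar N=2\max\{\sqrt n,(\nu d_0^2)^{1/3}\}$.*

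*Proof.* The first $N$ in the list with $N^3\ge\nu d_0^2$ is at most $\bar N$. For this $N$, the right-hand side of (15) is at most $20NT_N$. The budgets grow geometrically. ∎

To compare this with Theorem 4.1, we check that the algorithm belongs to the class of Section 2.

**Proposition 5.4.** *Each run of AIPE traces a $1$-linear $4n$-trajectory with initial base point $x^0$, using one initial step and then two steps per iteration. Its base point of index $l$ is within distance $l\big(d_0+\sqrt{(2l+6\sqrt n)/\nu}\,\big)$ of $x^0$.*

*Proof.* With base point $x^0$ we have $\|R_1\|^2/\nu=V_0\le4n$. The initial step leaves $(x^0,y^0)$ unchanged and moves the base point to $c^0=x^0+v^0$.

At iteration $k$, first move $(x,y)$ with $\lambda=\lambda_k$ fixed. By (12), the point $(x(t),y(t))$ has $R_1=0$ for the base point

$$x^0+(1-\alpha t)(c^k-x^0)-tv^k .$$

By (13), it also has $\lambda_k\langle x(t),y(t)\rangle\le3n/2$. Next, keep $(x,y)$ fixed and raise $\lambda$ to $\lambda_{k+1}$. Moving the base point to $c^{k+1}$ adds $\alpha\theta_k/(1-\alpha\theta_k)\le1$ times the current vector $v$, and restores $R_1=0$.

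Thus Definition 2.1 holds. Each step multiplies the earlier coefficients in Definition 2.2 by a number in $[0,1]$ and introduces one new coefficient of absolute value at most $1$.

Finally, (16) and $\theta_j\le1$ give $\|v^k\|\le d_0+\sqrt{(2k+6\sqrt n)/\nu}$. The intermediate vector $v$ in iteration $k$ is $(1-\alpha\theta_k)v^{k+1}$. Summing proves the distance bound. ∎

In Section 3, take $\Gamma=4n$, $A=1$, and $B=32K^2\tau$. Start AIPE at $x^0=(4K\tau,n^{1/4},\dots,n^{1/4})$. By Proposition 5.4, it satisfies hypothesis b) of Theorem 4.1. Hence $1/3$ is the optimal exponent of $\nu d_0^2$ for this class of methods, up to logarithmic factors.

If $\nu\le n^{3/2}/d_0^2$, the last term of (15) is $O(\sqrt n)$. However, $\nu/\lambda$ is the regularization of the Newton matrix, and one may wish to keep it above a fixed level $\rho$. The last result quantifies the cost of doing so.

**Corollary 5.5.** *Let $S^*\ne\emptyset$ and $\rho,R>0$, and run AIPE with $\nu=N^3/R^2$. Suppose that $d_0\le R$. Put $T=1+\log^+(2\nu/(\rho\lambda_0))$, and let $k$ be the first index with $\nu/\lambda_k<\rho$. Then*

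$$k\le8NT,\qquad\|w^k\|\le\frac{4\rho R\sqrt T}N,\qquad\langle x^k,y^k\rangle\le\frac{\rho R^2}N .$$

*Proof.* The index exists by (17). Since $\lambda$ at most doubles in one iteration, $1+\Lambda_k\le T$. Now use (17), $\lambda_k>\nu/\rho$, and $\lambda_k\langle x^k,y^k\rangle\le3n/2$. ∎

Up to logarithmic factors, residual $\epsilon$ and gap $\epsilon R$ are thus reached with $O(\sqrt n+\rho R/\epsilon)$ Newton systems, all regularized by at least $\rho$. For comparison, the residual estimate of [17] is $\sqrt{\nu(4n+1)}/\lambda$. Making it at most $\epsilon$ while $\nu/\lambda\ge\rho$ forces the term $\nu d_0^2/\sqrt n$ to be at least of order $\sqrt n\,(\rho d_0/\epsilon)^2$.

## 6 Conclusions.

For the trajectories studied here, the dependence on the distance to the solution set persists with long steps and wide neighborhoods, and it excludes a polynomial bound. Moving the base point lowers the optimal exponent of $\nu d_0^2$ from $1/2$ to $1/3$. The smaller exponent is attained with one regularized Newton system per iteration.

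The lower bound does not cover methods that leave the neighborhood during a step, decrease $\lambda$, rescale or homogenize the problem, or choose $\nu$ according to the size of a solution. We have not determined the optimal logarithmic factors, and we have not tested AIPE numerically.
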